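# Invariance Under STL Specifications for Linear Systems: An Euler Step Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marchesini, Liu, Lindemann and Dimarogonas use a linear program to encode a Signal Temporal Logic (STL) task into a time-varying polytope. The task comes from a fragment with polyhedral predicates, and the system is linear with polytopic state and input sets. Their main theorem states that the polytope is forward invariant and that the trajectories it contains satisfy the task robustly. We give a short proof without non-smooth analysis: we read the constraints of the program as conditions on one Euler step, and integrate a scalar inequality. The original argument presupposes that closed-loop solutions exist and remain in the state set. We prove the theorem under this same assumption, and show by example that it is false if the assumption is simply dropped. We also prove it without the assumption when the predicate regions lie inside the state set. In every case, an explicit feedback keeps the state in the polytope for as long as it remains in the state set.

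**Index Terms:** Signal Temporal Logic, set invariance, linear programming.

## I. Introduction

One way to plan under a temporal specification is to replace it by a moving state constraint, often described by a Control Barrier Function (CBF) [2], [3]. For linear systems and a fragment of STL with polyhedral predicates, Marchesini, Liu, Lindemann and Dimarogonas [1] compute such a constraint $\mathcal B^\phi(t)$ by linear programming, and then run the sampling-based planner RRT$^\star$ inside it. Their main result [1, Thm. 2] states that feasibility of the program makes $\mathcal B^\phi(t)$ forward invariant, and that trajectories in this set satisfy the task $\phi$ with positive robustness.

The subject of this paper is the proof of that result. The proof in [1] goes through viability, generalized gradients, set-valued Lie derivatives and a non-smooth invariance theorem adapted from [4]. It treats single tasks first and conjunctions afterwards.

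*Contributions:* We replace this chain by one observation. Let $\kappa$ be the barrier gain. The program assigns an input to each vertex of the state set $\mathbb X$, and its constraints say that an Euler step of length $1/\kappa$ from that vertex satisfies all current barrier inequalities, with a margin for their motion. Interpolating these inputs gives a closed loop on $\mathbb X$ of the form $\dot x=\kappa(y-x)$, where $y$ is an average of the Euler points. Each barrier inequality is then preserved by a one-line computation. Besides elementary convexity and calculus, we use only the Picard–Lindelöf theorem.

One point in the statement needs care. In [1], closed-loop solutions are taken to exist and to have values in $\mathbb X$ (Assumption 1 below), but the program does not enforce this. Read with no such assumption, the invariance claim is false (Example 1). Theorem 1 proves it under the assumption of [1]. It also proves two statements that do not need that assumption:

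- An explicit feedback keeps the state in $\mathcal B^\phi(t)$ for as long as it remains in $\mathbb X$.
- If the predicate regions are contained in $\mathbb X$, the state never leaves $\mathbb X$, and [1, Thm. 2] holds exactly as stated.

*Related work:* The sets, the encoding rules and the program are those of [1], and Lemma 2 is a condensed form of the satisfaction argument given there. Interpolation of vertex inputs goes back to Gutman and Cwikel [5], and the use of Euler steps to study invariant polytopes in continuous time is classical [6]. Arslan and Atanasov [7] likewise turn barrier inequalities into sets of goal points for a proportional controller. Continuous barycentric coordinates on polytopes appear in [8]; we obtain Lipschitz ones from the usual greedy proof of Carathéodory's theorem.

Among recent works, Mousavi, Tan and Ames [9, Cor. 2] show that blending vertex inputs preserves pointwise feasibility of CBF constraints, a step also present in [1, Lemma 2]. Alaoui, Wafo Wembe and Saoud [10] characterize invariance of moving polytopes under given dynamics by means of tangent cones. The papers [11], [12] carry time-varying set encodings over to other planners. We are not aware of another proof of [1, Thm. 2]. What we add is the Euler form of this particular program, the resulting short proof, and the treatment of the state constraint.

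*Organization:* Sections II and III fix the setting. Section IV proves task satisfaction, Section V proves invariance, and Section VI gives the consequences for the planner. Section VII concludes.

*Notation:* We write $[[n]]=\{1,\dots,n\}$, and $\operatorname{co}$ denotes the convex hull. Vector inequalities hold entry by entry.

## II. Preliminaries

Consider the system

$$\dot x=f(x,u)=Ax+Bu+p,\qquad x\in\mathbb R^n,\quad u\in\mathbb U, \tag{1}$$

where $\mathbb U\subset\mathbb R^m$ is a nonempty polytope. The state set is a nonempty polytope

$$\mathbb X=\{x\mid D_xx\le c_x\}=\operatorname{co}\{\eta_1,\dots,\eta_N\}$$

with vertices $\eta_q$. A *solution* is an absolutely continuous curve $\zeta_x$ in $\mathbb R^n$ that satisfies (1) almost everywhere for some measurable input with values in $\mathbb U$. We say explicitly when it has values in $\mathbb X$. Controllability, which is assumed in [1], will not be needed.

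**Lemma 1.** *There are Lipschitz functions $\lambda_1,\dots,\lambda_N:\mathbb R^n\to[0,1]$ with sum $1$ such that $\sum_q\lambda_q(x)\eta_q=x$ for all $x\in\mathbb X$.*

*Proof.* This standard fact is proved in the Appendix. ∎

### A. Signal Temporal Logic

A predicate $\mu^h$ is given by a function $h(x)=\min_k\{d_k^Tx+c_k\}$, the minimum being over finitely many $k$. An *atomic task* is $T_{[a,b]}\mu^h$ or $T_{[a,b]}T'_{[a',b']}\mu^h$, where $T,T'\in\{F,G\}$ and the intervals are compact subsets of $\mathbb R_{\ge0}$. A *task* $\phi$ is a finite conjunction of atomic tasks. Its horizon $t_{hr}(\phi)$ is the largest of the corresponding numbers $b$ or $b+b'$.

The robustness [13] of a continuous signal $\zeta_x$ is defined by

$$
\begin{aligned}
\rho^{\mu^h}(\zeta_x,t)&=h(\zeta_x(t)), &
\rho^{\phi_1\wedge\phi_2}&=\min\{\rho^{\phi_1},\rho^{\phi_2}\},\\
\rho^{F_{[a,b]}\phi}(\zeta_x,t)&=\max_{\tau\in[a,b]}\rho^\phi(\zeta_x,t+\tau), &
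\rho^{G_{[a,b]}\phi}(\zeta_x,t)&=\min_{\tau\in[a,b]}\rho^\phi(\zeta_x,t+\tau).
\end{aligned}\tag{2}
$$

We write $(\zeta_x,0)\models_r\phi$ if $\rho^\phi(\zeta_x,0)\ge r$. For a signal given on a shorter interval than (2) requires, we mean this for every continuous extension. By (2), two nested operators of the same kind merge into one, whose interval is the sum of their intervals.

### B. Forward invariance of set-valued maps

**Definition 1** ([1, Def. 1]). A family of sets $\mathcal B(t)\subseteq\mathbb X$ is *forward invariant* over $[0,t_1]$ if from every point of $\mathcal B(0)$ there starts a solution of (1) with $\zeta_x(t)\in\mathcal B(t)$ for all $t\in[0,t_1]$.

## III. Problem Formulation

**Problem 1.** Let $\mathcal B^\phi(t)$ be the set obtained for a task $\phi$ from a feasible point of the program of [1, Sec. V-C]. Show that signals in $\mathcal B^\phi(t)$ satisfy $\phi$ robustly, and give conditions, including those assumed in [1], under which $\mathcal B^\phi(t)$ is forward invariant.

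The set is recalled in Section IV and the program in Section V. A disjunction of tasks needs no further argument, since it suffices to satisfy one of its members.

## IV. From STL Tasks to Time-Varying Sets: Satisfaction

### A. Time-varying set encoding

Rules 1–4 of [1] give each atomic task one or more time *windows*, during which its predicate is enforced.

| Rule | Atomic task | Windows |
|---|---|---|
| 1 | $F_{[a,b]}\mu^h$ | any $[\alpha,\beta]\subseteq[a,b]$ |
| 2 | $G_{[a,b]}\mu^h$ | $[a,b]$ |
| 3 | $F_{[a,b]}G_{[a',b']}\mu^h$ | $[\tau+a',\tau+b']$ for some $\tau\in[a,b]$ |
| 4 | $G_{[a,b]}F_{[a',b']}\mu^h$ | single instants $\tau_1,\dots,\tau_{n_f}$ |

In Rule 4 we have $n_f\ge1$, $\tau_0=a+a'$, and

$$(b-a)/n_f\le\tau_i-\tau_{i-1}\le b'-a',\qquad i\in[[n_f]].$$

List all the windows of $\phi$ as $[\alpha_l,\beta_l]$, $l\in[[n_\phi]]$, with predicates $h_l(x)=\min_k\{d_{lk}^Tx+c_{lk}\}$. Let $\beta_\phi=\max_l\beta_l$. For parameters $\bar\gamma_l\ge0$ and $r_l>0$, put

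$$\gamma_l(t)=-r_l+\bar\gamma_l\max\{0,\,1-t/\alpha_l\},\qquad w_{lk}(x,t)=d_{lk}^Tx+c_{lk}+\gamma_l(t). \tag{3}$$

The formula in [1] also divides by $\alpha_l$. We allow $\alpha_l=0$ as well, with $\gamma_l\equiv-r_l$, provided that $\beta_l>0$. In all cases, $\gamma_l$ is nonincreasing and equals $-r_l$ on its window.

With $\mathcal I(t)=\{l\mid\beta_l>t\}$, define

$$\mathcal P(t)=\{x\in\mathbb R^n\mid w_{lk}(x,t)\ge0\ \text{ for all } l\in\mathcal I(t)\text{ and all }k\},\qquad \mathcal B^\phi(t)=\mathbb X\cap\mathcal P(t). \tag{4}$$

### B. Robust satisfaction

**Lemma 2.** *If $\zeta_x$ is continuous and $\zeta_x(t)\in\mathcal B^\phi(t)$ on $[0,\beta_\phi]$, then $(\zeta_x,0)\models_r\phi$ with $r=\min_lr_l$.*

*Proof.* We have $h_l(\zeta_x(t))+\gamma_l(t)\ge0$ on $[0,\beta_l)$, and by continuity on $[0,\beta_l]$. Hence $h_l(\zeta_x(t))\ge r$ throughout window $l$. For Rules 1–3, (2) immediately gives robustness at least $r$.

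For Rule 4, fix $t\in[a,b]$. Since $\tau_{n_f}\ge b+a'$, there is a least $i\ge1$ with $\tau_i\ge t+a'$. Then $\tau_{i-1}\le t+a'$, also when $i=1$, and so $\tau_i\le t+b'$. Thus every interval $[t+a',t+b']$ contains a window, and the robustness is again at least $r$. Take the minimum over the atomic tasks. ∎

## V. From STL Tasks to Time-Varying Sets: Forward Invariance

### A. The optimization program

Let $0=s_1<\dots<s_{J+1}=\beta_\phi$ be the distinct numbers among $0$, the $\alpha_l$ and the $\beta_l$. On $[s_j,s_{j+1})$, the set $\mathcal I(t)$ is a constant set $\mathcal I_j$, and each $\gamma_l$ has a constant slope $e_l^j\le0$.

Fix a gain $\kappa>0$. The program of [1] maximizes $\sum_lr_l$ over $\bar\gamma_l\ge0$, $r_l>0$, and inputs $u^j_{q,\sigma}\in\mathbb U$, one for each $j\in[[J]]$, $q\in[[N]]$ and $\sigma\in\{s_j,s_{j+1}\}$. Written row by row, its vertex constraints are

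$$d_{lk}^Tf(\eta_q,u^j_{q,\sigma})+e_l^j+\kappa\,w_{lk}(\eta_q,\sigma)\ge0\qquad\text{for all } l\in\mathcal I_j\text{ and all }k. \tag{5}$$

The program also requires that a given initial state lie in $\mathcal B^\phi(0)$, that each set $\{x\in\mathbb X\mid h_l(x)\ge r_l\}$ be nonempty, and that the left limit of $\mathcal B^\phi$ at each $\beta_l$ be nonempty. Our proof does not use these further constraints.

The control law of [1] selects the input of least norm in $\mathbb U$ subject to a condition on Lie derivatives. Written out, the condition is

$$d_{lk}^Tf(x,u)+\dot\gamma_l(t)+\kappa\,w_{lk}(x,t)\ge0\qquad\text{for all } l\in\mathcal I(t)\text{ and all } k\text{ attaining the minimum in } h_l(x), \tag{6}$$

where $\dot\gamma_l$ is the right derivative. In [1], solutions have values in $\mathbb X$ by convention (Sec. II) and this input is assumed measurable (Sec. V-A). The proofs then work with the resulting solution on the whole horizon. They therefore rest on the following assumption.

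**Assumption 1** (implicit in [1]). From every point of $\mathcal B^\phi(0)$, this control law generates a solution $\zeta_x:[0,\beta_\phi]\to\mathbb X$.

We use Assumption 1 only in part 3(a) of Theorem 1.

### B. Enforcing forward invariance: the Euler step

Keep only the inputs assigned to the right end of each interval, and take one Euler step with them:

$$u_q^j=u^j_{q,s_{j+1}},\qquad y_q^j=\eta_q+\kappa^{-1}f(\eta_q,u_q^j). \tag{7}$$

**Lemma 3.** *If (5) holds, then for all $l\in\mathcal I_j$, all $k$, all $y\in\operatorname{co}\{y_1^j,\dots,y_N^j\}$ and all $t\in[s_j,s_{j+1}]$,*

$$\kappa\,w_{lk}(y,t)+e_l^j\ge0. \tag{8}$$

*Proof.* For $y=y_q^j$ and $t=s_{j+1}$, this is exactly (5). The left side is affine in $y$ and nonincreasing in $t$. ∎

For $x\in\mathbb R^n$ and $t\in[s_j,s_{j+1})$, use Lemma 1 to define the feedback $K$ and the averaged Euler point $Y$:

$$K(x,t)=\sum_q\lambda_q(x)\,u_q^j\in\mathbb U,\qquad Y(x,t)=\sum_q\lambda_q(x)\,y_q^j. \tag{9}$$

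Both are globally Lipschitz in $x$ and piecewise constant in $t$. Since $f$ is affine,

$$f(x,K(x,t))=\kappa\,(Y(x,t)-x)\qquad\text{for } x\in\mathbb X. \tag{10}$$

Moreover, for every $x\in\mathbb R^n$, $l\in\mathcal I_j$ and $k$, Lemma 3 gives

$$\kappa\,d_{lk}^T(Y(x,t)-x)+e_l^j+\kappa\,w_{lk}(x,t)=\kappa\,w_{lk}(Y(x,t),t)+e_l^j\ge0. \tag{11}$$

### C. Main result

**Theorem 1.** *Fix any feasible point of the program of Section V-A, for instance an optimal one.*

1. *Let $t_0\in[0,\beta_\phi]$ and $x_0\in\mathcal B^\phi(t_0)$. The feedback $K$ generates a unique solution $\zeta_x$ on $[t_0,\beta_\phi]$ with $\zeta_x(t_0)=x_0$. It satisfies $\zeta_x(t)\in\mathcal B^\phi(t)$ whenever $\zeta_x([t_0,t])\subseteq\mathbb X$.*

2. *Condition (6) can be met by some $u\in\mathbb U$ at every $(x,t)\in\mathbb X\times[0,\beta_\phi)$. Every solution with values in $\mathbb X$ that starts in $\mathcal B^\phi(0)$ and meets (6) for almost every $t$ remains in $\mathcal B^\phi(t)$.*

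3. *The set $\mathcal B^\phi(t)$ is forward invariant over $[0,\beta_\phi]$ if any one of the following holds:*
   - *(a) Assumption 1;*
   - *(b) every Euler point $y_q^j$ lies in $\mathbb X$;*
   - *(c) every region $\{x\in\mathbb R^n\mid h_l(x)\ge r_l\}$ is contained in $\mathbb X$.*

4. *Every continuous signal with $\zeta_x(t)\in\mathcal B^\phi(t)$ on $[0,\beta_\phi]$ satisfies $(\zeta_x,0)\models_r\phi$ with $r=\min_lr_l>0$.*

Parts 3(a) and 4 together are [1, Thm. 2].

*Proof.* 1) By the Picard–Lindelöf theorem, applied on each interval $[s_j,s_{j+1}]$ in turn, the closed loop has a unique solution $\zeta_x$ on $[t_0,\beta_\phi]$. So does the auxiliary equation

$$\dot\xi=\kappa\,(Y(\xi,t)-\xi),\qquad\xi(t_0)=x_0. \tag{12}$$

Fix $l\in\mathcal I(t_0)$ and $k$, and put $w(t)=w_{lk}(\xi(t),t)$. By (11), we have $\dot w+\kappa w\ge0$ on $(t_0,\beta_l)$, except at the switching times. Hence $e^{\kappa t}w(t)$ is nondecreasing on $[t_0,\beta_l]$, and $w$ stays nonnegative there. Since $\mathcal I(t)\subseteq\mathcal I(t_0)$ for $t\ge t_0$, we get $\xi(t)\in\mathcal P(t)$ on all of $[t_0,\beta_\phi]$.

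By (10) and uniqueness, $\zeta_x=\xi$ on every interval $[t_0,t]$ on which either curve stays in $\mathbb X$. This proves part 1.

2) By (10) and (11), the input $u=K(x,t)$ meets (6). Now let $\zeta_x$ be a solution as in the statement, and fix $l$. The functions $w_k(t)=w_{lk}(\zeta_x(t),t)$ and $\mathfrak b=\min_kw_k$ are absolutely continuous, so they are all differentiable at almost every $t\in(0,\beta_l)$. At such a $t$, choose $k$ with $w_k(t)=\mathfrak b(t)$. The nonnegative function $w_k-\mathfrak b$ vanishes at $t$, so its derivative vanishes there too. Thus (6) gives $\dot{\mathfrak b}+\kappa\mathfrak b\ge0$ almost everywhere, and $\mathfrak b$ stays nonnegative on $[0,\beta_l]$.

3) Case (a) follows from part 2.

In case (b), $Y$ has values in $\mathbb X$. For each affine inequality $g\ge0$ defining $\mathbb X$, equation (12) gives

$$\tfrac{d}{dt}g(\xi)+\kappa\,g(\xi)=\kappa\,g(Y(\xi,t))\ge0.$$

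Hence $\xi$ stays in $\mathbb X$, and $\zeta_x(t)=\xi(t)\in\mathcal B^\phi(t)$ for all $t\in[t_0,\beta_\phi]$.

Case (c) implies (b). Indeed, $s_{j+1}$ is an endpoint of some window $l$. For this window, $l\in\mathcal I_j$ and $\gamma_l(s_{j+1})=-r_l$. Since $e_l^j\le0$, inequality (8) at $t=s_{j+1}$ gives $h_l(y_q^j)\ge r_l$ for every $q$. Thus $y_q^j\in\mathbb X$.

4) This is Lemma 2. ∎

Condition (c) holds whenever the regions $\{x\in\mathbb R^n\mid h_l(x)\ge0\}$ lie in $\mathbb X$, which can be checked before the program is solved. Otherwise, one can append (b) to the program, since it is linear in the inputs $u_q^j$.

### D. The state constraint

The conditions in part 3 cannot all be omitted.

**Example 1.** Take the controllable system $\dot x_1=x_2$, $\dot x_2=u$, with $\mathbb X=[-1,1]^2$, $\mathbb U=[-3,3]$, $\kappa=1$ and initial state $0$. Let $h(x)=x_2$ and $\phi=G_{[1,4]}\mu^h$.

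Choose $r=\bar\gamma=1$, so that $\gamma(t)=-\min\{t,1\}$, and set every vertex input equal to $3$. The left side of (5) is at least $3-1-1-1=0$. The origin lies in $\mathcal B^\phi(0)$, and the point $(0,1)$ satisfies both nonemptiness constraints. This choice is therefore feasible. It is also optimal, because $h\le1$ on $\mathbb X$ forces $r\le1$.

However, a solution contained in $\mathcal B^\phi(t)$ would have $x_2\ge1$ on $[1,4)$. Its first coordinate would then grow by at least $3$, which is impossible in $\mathbb X$. So $\mathcal B^\phi(t)$ is not forward invariant. □

## VI. Trajectory Planning via RRT$^\star$

The planner of [1] builds a tree of state-time nodes whose root lies in $\mathcal B^\phi(0)$ at time $0$. Each edge is a solution of (1) that joins two nodes and stays in $\mathcal B^\phi(t)$. By (4), this set equals $\mathbb X$ for $t\ge\beta_\phi$. The first part of the next result contains [1, Thm. 3].

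**Corollary 1.** *Fix a feasible point of the program.*

1. *Concatenating the edges from the root to a node of time at least $\min\{\beta_\phi,t_{hr}(\phi)\}$ gives a solution of (1) with $(\zeta_x,0)\models_r\phi$, where $r=\min_lr_l$.*
2. *Under condition (b) or (c) of Theorem 1, from every node there starts a solution of any prescribed duration that stays in $\mathcal B^\phi(t)$. Obstacle avoidance is not asserted.*

*Proof.* Consecutive edges share their endpoints, so their concatenation is a solution contained in $\mathcal B^\phi(t)$. Lemma 2 applies, since its proof evaluates the signal only up to time $\min\{\beta_\phi,t_{hr}(\phi)\}$.

For part 2, apply the feedback $K$, keeping its last piece after $\beta_\phi$. The proof of case (b) holds from any initial time, and it keeps the state in $\mathbb X$ after $\beta_\phi$ as well. ∎

## VII. Conclusion

The invariance theorem of [1] reduces to the inequality (11), which comes from reading the vertex constraints as conditions on one Euler step. Some hypothesis is needed to keep the state inside $\mathbb X$. The assumption implicit in [1] suffices, and so does containment of the predicate regions in $\mathbb X$. In the latter case, feasibility of the program yields an explicit invariant feedback, with no assumption on closed-loop solutions.

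## Appendix

### A. Proof of Lemma 1

Let $C=\{(x,a)\in\mathbb R^{n+1}\mid a\ge0,\ D_xx\le ac_x\}$, and write its defining inequalities as $g_i^Tz\ge0$. Since $\mathbb X$ is nonempty and bounded, $C$ is the cone generated by the vectors $v_q=(\eta_q,1)$. For $z\in C$, the largest $\theta\ge0$ with $z-\theta v_q\in C$ is

$$m_q(z)=\min\{g_i^Tz/g_i^Tv_q\mid g_i^Tv_q>0\}.$$

The index set is nonempty because of the inequality $a\ge0$, and $m_q$ is Lipschitz.

For $x\in\mathbb X$, set $z_0=(x,1)$ and, for $q=1,\dots,N$,

$$\lambda_q=m_q(z_{q-1}),\qquad z_q=z_{q-1}-\lambda_qv_q\in C.$$

Each $\lambda_q$ is a nonnegative Lipschitz function of $x$. Write $z_N=\sum_qa_qv_q$ with all $a_q\ge0$. For each $q$,

$$z_{q-1}-(\lambda_q+a_q)v_q=\sum_{q'\ne q}a_{q'}v_{q'}+\sum_{q'>q}\lambda_{q'}v_{q'}\in C,$$

so the maximality of $\lambda_q$ forces $a_q=0$. Hence $z_N=0$, that is, $\sum_q\lambda_q\eta_q=x$ and $\sum_q\lambda_q=1$.

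To extend the $\lambda_q$ to $\mathbb R^n$, compose them with the Euclidean projection onto $\mathbb X$, which is $1$-Lipschitz. ∎

## References

[1] G. Marchesini, S. Liu, L. Lindemann, and D. V. Dimarogonas, "Sampling-based planning under STL specifications: A forward invariance approach," arXiv:2506.10739, 2025.

[2] L. Lindemann and D. V. Dimarogonas, "Control barrier functions for signal temporal logic tasks," *IEEE Control Systems Letters*, vol. 3, no. 1, 2019.

[3] M. Charitidou and D. V. Dimarogonas, "Barrier function-based model predictive control under signal temporal logic specifications," in *European Control Conference*, 2021.

[4] P. Glotfelter, I. Buckley, and M. Egerstedt, "Hybrid nonsmooth barrier functions with applications to provably safe and composable collision avoidance for robotic systems," *IEEE Robotics and Automation Letters*, vol. 4, no. 2, 2019.

[5] P.-O. Gutman and M. Cwikel, "Admissible sets and feedback control for discrete-time linear dynamical systems with bounded controls and states," *IEEE Transactions on Automatic Control*, vol. 31, no. 4, 1986.

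[6] F. Blanchini and S. Miani, *Set-Theoretic Methods in Control*, 2nd ed. Birkhäuser, 2015.

[7] Ö. Arslan and N. Atanasov, "Control barrier corridors: From safety functions to safe sets," arXiv:2603.06494, 2026.

[8] J. A. Kalman, "Continuity and convexity of projections and barycentric coordinates in convex polyhedra," *Pacific Journal of Mathematics*, vol. 11, no. 3, 1961.

[9] S. S. Mousavi, X. Tan, and A. D. Ames, "From vertices to convex hulls: Certifying set-wise compatibility for CBF constraints," arXiv:2601.12885, 2026.

[10] S. B. Alaoui, E. J. Wafo Wembe, and A. Saoud, "Algebraic characterization of time-varying set invariance," arXiv:2611.03346, 2026.

[11] N. De Carli, G. Marchesini, and D. V. Dimarogonas, "STL-GCS: A planner-controller framework for signal temporal logic via graphs of time-varying convex sets," arXiv:2607.19196, 2026.

[12] G. Marchesini, N. De Carli, and D. V. Dimarogonas, "A parametric disjunctive normal form for sampling-based kinodynamic planning under signal temporal logic," arXiv:2612.19517, 2026.

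[13] G. E. Fainekos and G. J. Pappas, "Robustness of temporal logic specifications for continuous-time signals," *Theoretical Computer Science*, vol. 410, no. 42, 2009.
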